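# A Simple Way to Avoid Both the Repugnant and Sadistic Conclusions under Standard Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakamoto (2025, Theorem 2) showed that a social welfare ordering on finite profiles of real well-being levels can avoid both the repugnant and sadistic conclusions while satisfying anonymity, Pigou-Dalton transfer, strong Pareto, and extended continuity. This note gives a simpler proof: rank profiles by their lowest well-being plus the arctangent of their total well-being. Four of the six axioms then hold for a single reason, namely that maximin and total utilitarianism weakly agree on every comparison those axioms concern. Each of the other two takes one line. The ordering also avoids the weak repugnant conclusion, with a well-off population of any prescribed size.

## 1. Introduction

Since Parfit (1984), a central question in population ethics has been how to rank societies of different sizes. The two most familiar rules fail in different ways. Take the profiles

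$$u=\underbrace{(8,\ldots,8)}_{50\text{ individuals}},\qquad v=\underbrace{(1/2,\ldots,1/2)}_{1000\text{ individuals}}.$$

Total utilitarianism prefers $v$. However good the lives in $u$ are made, it prefers enough lives that are barely worth living. This is the *repugnant conclusion*. Average utilitarianism prefers $u$, but it would rather add to $u$ one person at level $-1$ than fifty people at level $2$. This is an instance of the *sadistic conclusion*.

Arrhenius (2000) established a conflict between avoiding these conclusions and meeting further adequacy conditions. Bossert, Cato, and Kamaga (2023) and Cato and Harada (2023) found related conflicts under other assumptions. In contrast, the main theorem of Sakamoto (2025, Theorem 2) says that both conclusions can be avoided under four standard axioms. His ordering is represented by

$$f\Big(\sum_{i=1}^n g(u_i)\Big)+\Big(\prod_{i=1}^n\max\{u_i,0\}\Big)^{1/n},\tag{1}$$

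where $f$ and $g$ are continuous and strictly increasing, $f$ is bounded above, and $g$ is concave with $g(0)=0$. This is the only earlier proof I know, and it leaves the verification to the reader. Even if $g$ is the identity, that verification has to handle the truncated geometric mean. For instance, the transfer axiom calls for a distinction between profiles with and without a non-positive entry, followed by an inequality for products.

This note makes two contributions. First, it replaces the truncated geometric mean by the minimum. This removes the truncation, the product, and the root that varies with population size, and with them the case distinction and the product inequality. The resulting proof uses no earlier result. Second, it examines how much further one can simplify. The literal wording of the axioms admits an even shorter, degenerate solution. But every real-valued solution involves a strictly increasing function that is bounded above, and total well-being cannot decide all same-size comparisons once the well-off population has at least two members.

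The ingredients are not new. The plan of adding a bounded transform of a total to an inequality-sensitive term is Sakamoto's, and limiting the value of sheer numbers goes back to Hurka (1983) and Ng (1989). Sakamoto also remarks, after his Theorem 6, that maximin meets that theorem's requirements apart from strong Pareto, but he does not pursue it. For a fixed population, linear mixtures of utilitarianism and maximin are axiomatized by Bossert and Kamaga (2020). What is added here is the observation that a bounded transform of the total repairs maximin without bringing back either conclusion.

Section 2 states the axioms, Section 3 gives the proofs, and Section 4 concludes.

## 2. Basic Definitions and Axioms

The framework and axioms are those of Sakamoto (2025), who follows Blackorby, Bossert, and Donaldson (2005). Let $\mathbb N=\{1,2,\ldots\}$. A *profile* is an element of $U=\bigcup_{n\in\mathbb N}\mathbb R^n$. The profiles with only positive entries form $U_{++}$, and those with only negative entries form $U_{--}$. Write $(u,v)$ for the concatenation of two profiles and $n*a$ for the profile of $n$ individuals at level $a$. Write $\min u$ for the least entry of $u$ and $\Sigma u$ for the sum of its entries.

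A *social welfare ordering* (SWO) is a complete and transitive relation $\succcurlyeq$ on $U$, with strict part $\succ$ and indifference part $\sim$. The first two axioms exclude the undesirable conclusions.

***Avoidance of the Sadistic Conclusion.*** For all $u\in U$, $v\in U_{++}$, and $s\in U_{--}$, $(u,v)\succcurlyeq(u,s)$.

***Avoidance of the Repugnant Conclusion.*** There are $u\in U_{++}$ and $\varepsilon>0$ such that $u\succcurlyeq m*\varepsilon$ for all $m\in\mathbb N$.

The other four are the standard axioms.

***Anonymity.*** If $u$ is a permutation of $v$, then $u\sim v$.

***Pigou-Dalton Transfer.*** Let $u,v\in\mathbb R^n$ and $\delta>0$. If $v_i-\delta=u_i\ge u_j=v_j+\delta$ for some $i,j$, and $u_k=v_k$ for all other $k$, then $u\succcurlyeq v$.

***Strong Pareto.*** If $u,v\in\mathbb R^n$ and $u_i\ge v_i$ for all $i$, then $u\succcurlyeq v$. If also $u\ne v$, then $u\succ v$.

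***Extended Continuity.*** For all $u\in U$ and $m\in\mathbb N$, both $\{v\in\mathbb R^m: v\succcurlyeq u\}$ and $\{v\in\mathbb R^m: u\succcurlyeq v\}$ are closed.

## 3. Possibility and Impossibility Theorems

The first result is Sakamoto's theorem, with the new proof.

**Theorem 1.** *Some SWO satisfies all six axioms of Section 2.*

**Proof.** Let $u\succcurlyeq v$ if and only if $W(u)\ge W(v)$, where

$$W(u)=\min u+\arctan(\Sigma u).$$

This relation is complete and transitive. It satisfies Extended Continuity because $W$ is continuous on each $\mathbb R^m$.

A change that lowers neither the minimum nor the total does not lower $W$. If it also raises the total, it raises $W$. This gives four axioms:

| Axiom | Change | Minimum | Total |
|---|---|---|---|
| Anonymity | Permute the entries | Unchanged | Unchanged |
| Pigou-Dalton Transfer | Make the transfer | Does not fall, as both new levels exceed the recipient's old level | Unchanged |
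| Strong Pareto | Raise one or more entries | Does not fall | Rises |
| Avoidance of the Sadistic Conclusion | Replace $(u,s)$ by $(u,v)$ | Does not fall, as $\min s<0<\min v$ | Rises, as $\Sigma s<0<\Sigma v$ |

Finally, $0<\arctan t<2$ for $t>0$. Hence, for all $\varepsilon>0$ and $m,n\in\mathbb N$,

$$W(m*\varepsilon)<\varepsilon+2<W\big(n*(\varepsilon+2)\big),\tag{2}$$

which gives Avoidance of the Repugnant Conclusion. ∎

The proof yields more than the theorem asks. A positive addition is *strictly* better than a negative one. Inequality (2) holds for *every* $\varepsilon>0$, which gives Sakamoto's Avoidance of the Weak Repugnant Conclusion. It also holds for *every* size $n$ of the well-off population.

The freedom to choose $f$ and $g$ in (1) is kept as well. The same proof applies to $\min u+f(\sum_i g(u_i))$, with "total" read as $\sum_i g(u_i)$. A transfer does not lower this total because $g$ is concave, and the constant $2$ in (2) becomes $\sup f-f(0)$.

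The arbitrary size $n$ in (2) matters. Avoidance of the Repugnant Conclusion allows the well-off population to be a single person, whereas Avoidance of the Sadistic Conclusion only compares profiles of two or more people. This mismatch permits a still shorter proof.

**Second proof of Theorem 1.** Place every one-person profile strictly above every larger profile, and rank within each of these two classes by total well-being. The four axioms in the table only compare profiles in the same class, so they follow from its last column. Each contour set in $\mathbb R^m$ is a closed half-space, empty, or all of $\mathbb R^m$. Finally, $(1)\succcurlyeq m*1$ for all $m$. ∎

This proves the statement as written, but the ordering is just total utilitarianism on societies of two or more people. The first proof does not rely on that loophole. The next result explains why it has both a bounded term and a distribution-sensitive term. Its proof adapts the dilution argument of Arrhenius (2000) and Sakamoto (2025, Theorem 1), and neither proof above depends on it.

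**Proposition 1.** *Let an SWO satisfy Avoidance of the Sadistic Conclusion, Pigou-Dalton Transfer, and Strong Pareto. Suppose that $u\in U_{++}$ and $\varepsilon>0$ satisfy $u\succcurlyeq m*\varepsilon$ for all $m\in\mathbb N$. Then $u\succ(v,s)$ for all $v\in U$ and $s\in U_{--}$. In particular:*

*(a) If a real-valued function $V$ represents the SWO, then $t\mapsto V(t,-1)$ is strictly increasing and bounded above.*

*(b) If $u$ has $n\ge2$ members, then the SWO cannot rank $\mathbb R^n$ by total well-being.*

**Proof.** Choose $k$ so large that $x=(v,k*(\varepsilon/2))$ has mean $a<\varepsilon$, and let $m$ be the size of $x$.

If $x\ne m*a$, choose $i,j$ with $x_i>a>x_j$ and transfer $\min\{x_i-a,\,a-x_j\}$ from $i$ to $j$. This is a Pigou-Dalton transfer, and it increases the number of entries equal to $a$. Finitely many such transfers lead to $m*a$, so $m*a\succcurlyeq x$. Therefore

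$$u\succcurlyeq m*\varepsilon\succ m*a\succcurlyeq x\succcurlyeq(v,s),$$

where the strict step is Strong Pareto and the last step is Avoidance of the Sadistic Conclusion.

For (a), the function is strictly increasing by Strong Pareto, and $V(u)$ is an upper bound. For (b), choose $v\in\mathbb R^{n-1}$ with $\Sigma v=\Sigma u+1$. Then $(v,-1)$ has the same size and total as $u$ but is strictly worse. ∎

## 4. Conclusion

Two statistics of a profile, its minimum and its total, suffice to reconcile the standard axioms with avoidance of both conclusions. Neither statistic ever favors a negative addition over a positive one. The total supplies Strong Pareto, and bounding its influence lets the minimum block the repugnant conclusion. Two issues remain.

First, the second proof suggests that Avoidance of the Repugnant Conclusion is better formulated with a well-off population of arbitrary size. The ordering $W$ meets that stronger requirement.

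Second, $W$ shows that the axioms are consistent, but it is not offered as an ethical recommendation. Sakamoto objects to his own ordering that one additional life at level zero can ruin the value of a vast, happy society, and $W$ is open to the same objection. By Proposition 1, a defect of this kind is unavoidable. Under the six axioms, adding one life below zero to any society places it beneath one fixed profile, however many others live in it and however well they fare.
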